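# A diameter threshold for derandomizing comparison-based integer resource allocation over digraphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Resource allocation; Distributed algorithm; Strongly connected digraph; Round complexity; Derandomization

## Abstract

This paper studies how many communication rounds $n$ agents need to solve an integer resource allocation problem with separable convex costs exactly. The agents have total capacity at most $N$, where $N\ge n$, and communicate over a known strongly connected digraph of diameter $\delta$. A message carries a constant number of marginal costs, and these are only compared and forwarded. Random sampling solves the problem in $O(\delta\log N/\log\delta)$ expected rounds. For $\log N\le\delta^{O(1)}$, we prove that deterministic algorithms need
$$\Omega\left(\frac{\delta\log N}{\log(2+\delta/\log n)+\log\log\delta}\right)$$
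rounds on some digraphs. We give a deterministic algorithm that matches this bound whenever $\delta\ge\log n\,(\log\log n)^4$. For $N$ polynomial in $n$ and $\delta\ge\log^{\Omega(1)}n$, a threshold follows. Randomization saves an unbounded factor in the worst case if $\delta\le\log^{1+o(1)}n$, and only a constant factor if $\delta\ge\log^{1+\Omega(1)}n$. If one agent may also add marginal costs, the algorithm extends to any fixed number of resource constraints with bounded integer coefficients.

## 1. Introduction

In the integer resource allocation problem (iRAP), $D$ indivisible units are divided among $n$ agents. Agent $i$ has a capacity $\bar x_i$ and a convex cost function $F_i$, and the total cost is to be minimized. An optimal allocation consists of the $D$ cheapest marginal units [1], and the centralized complexity of finding them has long been known [2,3].

Xu, Yan, Cai and Lin [4] consider agents that communicate over a strongly connected digraph. Their algorithm solves a continuous relaxation by consensus and then repairs the rounded solution one exchange at a time. They leave its convergence rate partly unspecified, and they ask for faster distributed methods and for more general integer constraints. This raises the question of how fast exact allocation can be when links are one-way and messages are short.

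The closest earlier work concerns undirected networks with unit capacities, where the iRAP is a selection problem. Kuhn, Locher and Wattenhofer [5] study algorithms that compare and forward input values, with a constant number of values per message. For diameter $\delta$, they show that the randomized round complexity is $\Theta(\delta\log_\delta n)$. They also give a deterministic algorithm with $O(\delta\log_\delta^2n)$ rounds, which leaves open whether randomization is needed. This is the best published deterministic bound for general networks that we know of. Binary search on the values [6] is an alternative when they have few bits, but its cost grows with their precision.

We use the message model of [5] on the digraphs of [4]. Unlike [4], we assume that the topology is known, so that routing trees are available.

The first contribution is a lower bound that separates deterministic from randomized algorithms on digraphs. For example, when $\delta=\Theta(\log n)$ and $N=n$, randomized algorithms take $O(\log^2n/\log\log n)$ rounds, while deterministic ones need $\Omega(\log^2n/\log\log\log n)$. The proof gathers many small rank uncertainties into one large gap, an idea used by Cormode and Veselý [7] for one-pass streaming. Here the algorithm makes many adaptive passes, so the adversary has to renew this uncertainty. It does so with random shifts of the agents' cost lists.

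The second contribution is a deterministic algorithm that matches the lower bound for $\delta\ge\log n\,(\log\log n)^4$. In this range, and for $\log N\le\delta^{O(1)}$, the worst-case complexity is
$$\Theta\left(\frac{\delta\log N}{\log(\delta/\log n)}\right).$$
Like the methods of [8,9], the algorithm merges and compresses quantile summaries. The new ingredient is an online rounding rule that lets an agent start sending its summary before it has received the summaries of its children. For undirected selection, the algorithm attains the optimal $O(\delta\log_\delta n)$ when $\delta\ge\log^{1+\Omega(1)}n$. For every $\delta$ it is within a factor $O((\log\log n)^2)$ of that bound.

Section 2 formulates the problem. Section 3 presents the algorithm and its extension to several resources. Section 4 proves the lower bound and the threshold, and Section 5 states what remains open. The lemmas are proved in the Appendix.

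*Notation:* Logarithms are to base 2 unless a base is shown, and asymptotic statements are for $n\to\infty$. The unit point mass at $z$ is written $\langle z\rangle$, and $[y]_+=\max\{y,0\}$. For a finite set $X\subset\mathbb R$, $\operatorname{pr}_X(y)$ is the largest element of $X$ not exceeding $y$, or $-\infty$ if there is none.

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries for graphs

The *diameter* of a strongly connected digraph is the largest directed distance between two nodes. Suppose it is at most $\delta$, and fix a node $o$, called the *root*. Shortest paths give an in-tree directed toward $o$ and an out-tree directed away from $o$, both of height at most $\delta$. By pipelining along these trees, the root can broadcast $L$ items, or collect $L$ network-wide sums, in $O(\delta+L)$ rounds.

### 2.2. Integer resource allocation with short messages

The problem is
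$$\min\ \sum_iF_i(x_i)\quad\text{subject to}\quad\sum_ix_i=D,\qquad x_i\in\{0,1,\dots,\bar x_i\},\tag{1}$$
where each $F_i$ is convex and $0<D<\sum_i\bar x_i$. Nonzero lower bounds can be removed by translation. Agent $i$ knows $F_i$ and $\bar x_i$ and must output $x_i$. The root knows $D$.

The *keys* of agent $i$ are the triples
$$\big(F_i(j)-F_i(j-1),\ i,\ j\big),\qquad 1\le j\le\bar x_i,$$
ordered lexicographically. By convexity, they increase with $j$. Hence an optimal solution gives each agent one unit for each of its keys among the $D$ smallest. If all marginal costs are distinct, this solution is unique. Every total order that respects each agent's list arises from convex costs with distinct marginal costs.

**Assumption 1.** The digraph is strongly connected and known to the agents. In each synchronous round, each edge carries at most $B$ keys and $O(\log N)$ further bits, where $B\ge1$ is a constant.

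**Assumption 2.** Algorithms are *comparison-based*. An agent *holds* its own keys and all keys it has received. It may compare and forward them and read their labels $(i,j)$, but it has no other access to their values.

Throughout, $2\le\delta\le n\le N$. Let $T(n,\delta,N)$ be the worst-case number of rounds needed by deterministic algorithms, over digraphs with at most $n$ nodes and diameter at most $\delta$, and instances with $\sum_i\bar x_i\le N$. Define $T_{\rm ran}(n,\delta,N)$ in the same way for the expected number of rounds of always-correct randomized algorithms. For the constraints $0\le x_i\le D$ of [4], one can take $N=nD$.

## 3. Deterministic algorithm

In this section, we repeatedly shrink a set of candidate keys that contains the $D$-th smallest key. The main task is to deliver evenly spread candidates to the root quickly.

### 3.1. Online rounding based algorithm

Let $\mu_1,\mu_2,\dots$ be finitely supported probability measures on a totally ordered set, revealed one at a time, and put $M_t=\mu_1+\dots+\mu_t$. At step $t$ we choose a point $z_t$ in the support of $M_t$. Let $Z_t=\langle z_1\rangle+\dots+\langle z_t\rangle$. We want to maintain
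$$Z_t(I)-M_t(I)\le\log\big(Z_t(I)+1\big)\quad\text{for every interval }I.\tag{2}$$
This is trivial for $t=0$, and the next lemma shows that a greedy choice never gets stuck.

**Lemma 1.** *If (2) holds at step $t-1$, then for every $\mu_t$ some point $z_t$ in the support of $M_t$ makes it hold at step $t$.*

We call the choice of the smallest such point the *rounding rule*. It uses only the weights and the order of the points seen so far. Applying (2) to an initial segment $I$ and to its complement gives
$$|Z_t(I)-M_t(I)|\le\log(t+1).\tag{3}$$

**Remark 1.** Lemma 1 is an online version, for intervals, of the chairman assignment problem [10,11], which controls the error at single points. Logarithmic error is unavoidable even for sequences that approximate the uniform distribution [12].

An *aggregation tree* is a tree on the agents rooted at $o$, whose links will be routed along the in-tree. Suppose each agent $v$ has a set $C_v$ of candidate keys. Let $W_v$ be the number of candidates in its subtree of the aggregation tree.

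**Algorithm 1** (Pivot generation with stream length $L$).

*Initialization:* Compute all $W_v$ by summing up the tree. Agents with $W_v=0$ produce no stream.

*Update:* For $t=1,\dots,L$, each agent $v$ with $W_v>0$ does the following.

1. If $C_v\neq\emptyset$, let $y_{v,t}$ be its $\lceil t|C_v|/L\rceil$-th smallest key.
2. Receive $z_{u,t}$ from each child $u$ with $W_u>0$, and form
$$\mu_{v,t}=\frac{|C_v|}{W_v}\langle y_{v,t}\rangle+\sum_u\frac{W_u}{W_v}\langle z_{u,t}\rangle,$$
omitting terms of weight zero.
3. Choose $z_{v,t}$ by the rounding rule, and send it to the parent if $v\ne o$.

The keys $z_{o,1},\dots,z_{o,L}$ are the *pivots*.

**Algorithm 2** (Exact allocation).

*Initialization:* All keys are candidates, and $R=D$.

*Update:* Repeat the following steps.

1. Run Algorithm 1 and broadcast the pivots.
2. Collect the *rank* of each pivot, that is, the number of candidates not exceeding it.
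3. If a pivot has rank $R$, broadcast it. Each agent outputs the number of its own keys not exceeding that pivot, and stops.
4. Otherwise, let $z^-$ be the largest pivot of rank below $R$ and $z^+$ the smallest pivot of rank above $R$, using $\mp\infty$ if there is none. Broadcast both, keep the candidates strictly between them, and subtract the rank of $z^-$ from $R$.

### 3.2. Round complexity analysis

The next two lemmas give the quality of the pivots and the time needed to produce them.

**Lemma 2.** *On an aggregation tree of height $h$, an interval containing no pivot contains at most $\varepsilon W_o$ candidates, where*
$$\varepsilon=2(h+2)\log(L+1)/L.\tag{4}$$

**Lemma 3.** *Let $c=\lfloor\log\delta\rfloor+1$.*

*(i) There is an aggregation tree with $h\le\delta$ on which Algorithm 1 takes $O(\delta+L)$ rounds.*

*(ii) There is an aggregation tree with $h\le(c+1)(\log n+1)$ on which it takes $O(\delta+c(h+L))$ rounds.*

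**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) For every $\delta$, $T(n,\delta,N)=O(\delta\log\delta\log N)$.*

*(ii) If $\delta\ge\log n\,(\log\log n)^4$, then $T(n,\delta,N)=O\big(\delta\log N/\log(\delta/\log n)\big)$.*

**Proof.** In Algorithm 2, the $R$-th smallest candidate is always the $D$-th smallest key, so the output is optimal. By Lemma 2, if $\varepsilon<1$ there are at most $1+\log N/\log(1/\varepsilon)$ iterations.

For (i), use Lemma 3(i) with $L=\lceil C\delta\log\delta\rceil$ and a large constant $C$. Then $\varepsilon\le1/2$, and an iteration takes $O(\delta\log\delta)$ rounds.

For (ii), put $\lambda=\delta/\log n$. If $\delta\le\log^2n$, then $\log\delta\le2\log\log n\le2\lambda^{1/4}$. Otherwise $\lambda\ge\sqrt\delta$. In both cases,
$$\log\delta=O(\lambda^{1/4}).\tag{5}$$
Use Lemma 3(ii) with $L=\lceil\delta/c\rceil$. An iteration takes $O(\delta+c^2\log n)=O(\delta)$ rounds, and $\varepsilon=O(c^3\log n/\delta)=O(\lambda^{-1/4})$. □

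**Remark 2.** On an undirected network with distinct identifiers and a designated root, the topology need not be known. A breadth-first search tree and the labels used in Lemma 3 can be computed in $O(\delta)$ rounds.

### 3.3. Extension to several resources

Now replace the equality in (1) by $\sum_ia_ix_i=D$, where $D\in\mathbb Z^k$ and $a_i\in\{-A,\dots,A\}^k$. An optimum is no longer given by the smallest keys. We combine Algorithm 1 with a proximity argument in the style of [13].

**Theorem 2.** *Fix $k$ and $A$. Suppose Assumptions 1 and 2 hold, except that the root may add marginal costs and compare the sums. Then every feasible instance can be solved deterministically within the round bounds of Theorem 1.*

**Proof.** Group the agents into a constant number of types according to $a_i$, and let $\mathbf A$ be the matrix with one column per type. Let $g_j(1)\le g_j(2)\le\cdots$ be the marginal costs of type $j$. It suffices to minimize
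$$G(y)=\sum_j\sum_{t\le y_j}g_j(t)$$
over the type totals $y$ with $\mathbf Ay=D$, since Algorithm 2 then distributes each $y_j$.

The root maintains a box $l\le y\le u$ containing an optimum. Let $W$ be its largest side length. The candidates of type $j$ are the keys with ranks in $(l_j,u_j]$. For each type, run Algorithm 1, add the largest candidate as a pivot, and collect the ranks of the pivots.

Let $\tilde g_j(t)$ be the value of the first pivot of type $j$ with rank at least $t$, and put $s=\lfloor\varepsilon W\rfloor$. By Lemma 2, candidate ranks satisfy
$$g_j(t)\le\tilde g_j(t),\qquad\tilde g_j(t)\le g_j(t')\ \text{ for }t'\ge t+s.\tag{6}$$
Let $\tilde G$ be the function on the box with marginal costs $\tilde g_j$. The root finds a feasible minimizer $\tilde y$ of $\tilde G$. If $s=0$, then $\tilde y$ is optimal for $G$.

Otherwise, let $y^*$ be an optimum of $G$ in the box that is nearest to $\tilde y$ in the 1-norm. By Graver's theorem [14], there is a finite set of nonzero integer vectors in $\ker\mathbf A$ such that every integer $y\in\ker\mathbf A$ is a sum of members $v$, with repetition, satisfying $v_jy_j\ge0$ and $|v_j|\le|y_j|$ for all $j$.

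Suppose some $v$ occurs at least $s+1$ times in this sum for $y^*-\tilde y$. Then $\tilde y+v$ and $y^*-v$ are feasible points of the box. Moreover, $y_j^*-v_j\ge\tilde y_j+s$ if $v_j>0$, and $y_j^*-v_j\le\tilde y_j$ if $v_j<0$. Comparing marginal costs by (6) gives
$$0\le\tilde G(\tilde y+v)-\tilde G(\tilde y)\le G(y^*)-G(y^*-v).$$
So $y^*-v$ is a nearer optimum, a contradiction.

Hence $\|y^*-\tilde y\|_\infty=O(s)$. The root shrinks the box accordingly, rounds its ends outward to pivot ranks or to the old ends, and broadcasts the corresponding keys. The new width is $O(\varepsilon W)$, and the proof of Theorem 1 applies with larger constants. □

## 4. Lower bound

In this section, we return to problem (1) and prove the following theorem.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and $\log N\le\delta^a$ for a constant $a\ge1$. Then*
$$T(n,\delta,N)=\Omega\left(\frac{\delta\log N}{\log(2+\delta/\log n)+\log\log\delta}\right),$$
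*where the implied constant depends only on $a$ and $B$. This remains true if messages may carry any number of further bits.*

### 4.1. The hard digraph

Put
$$\Delta=\lfloor\delta/4\rfloor,\qquad K=B\Delta,\qquad\eta=\delta^{-a}/10,\qquad b=\lceil2\log(16/\eta)\rceil.$$
The other parameters depend on the diameter.

*Case 1: $\delta\ge\log^2n$.* Let $d=2$, $r=0$ and $H=1$.

*Case 2: $\delta<\log^2n$.* Let $d$ be the least even integer that is at least $\max\{K,(34\delta/\eta)^4\}$, and let
$$r=\lceil\log\delta\rceil,\quad H_0=\min\left\{\Delta,\frac{\log n}{2\log d}\right\},\quad m=\left\lfloor\frac{H_0-1}{rb}\right\rfloor,\quad H=rbm+1.$$
Here $b$, $r$ and $\log d$ are $O(\log\delta)$, and $H_0=\Omega(\sqrt\delta/\log\delta)$. Since $\delta\ge\log^{1/a}n$, for large $n$ we have $1\le m\le K$ and $m=\Omega(H_0/\log^2\delta)$.

Take a complete $d$-ary tree of height $H$ with edges directed toward the root $o$. Leaves have height $0$. Add a directed path with $\Delta$ edges starting at $o$, and an edge from its last node to every leaf.

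There are $P=d^H\le\sqrt n$ leaves and at most $2P+\Delta\le n$ agents. The diameter is at most $2(\Delta+H)\le\delta$. Each leaf has capacity $2w_0$, where $w_0=\lfloor N/(2P)\rfloor$. All other agents have capacity zero, and $D=w_0P$. We split the children of the root into two equal groups, which splits the leaves into two *halves*.

Fix a deterministic algorithm and divide time into *blocks* of $\Delta$ rounds. We use three facts.

- **(F1)** A tree node sends at most $K$ keys in a block.
- **(F2)** What the leaves receive in a block is determined by what the root sent before that block, including the order of the keys it sent.
- **(F3)** Run the algorithm under an order $\pi$ up to some time. If an order $\pi'$ agrees with $\pi$ on the keys held by each agent, then it produces the same execution up to that time.

Fact (F2) follows from the length of the return path, and (F3) follows by induction on the rounds.

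### 4.2. Configurations of the adversary

The adversary partitions the keys into *low*, *active* and *high* keys. It fixes an order on the low keys and an order on the high keys. It gives the active keys distinct *coordinates* $\xi(z)\in(-w,w]$, where $w$ is an integer.

These choices respect the list of each leaf. Its low keys come first, its high keys come last, and the coordinates of its successive active keys increase by exactly 1. A leaf is *intact* if it has $2w$ active keys.

The nodes of a specified height $f<H$ form the *front*. A *completion* is a total order that lists the low keys in their fixed order, then the active keys, then the high keys in their fixed order, and that sorts the active keys below each front node by coordinate. Active keys below different front nodes may be interleaved arbitrarily.

These data form a *$(\tau,f,w,\gamma)$-configuration* if $w\ge20$, $\gamma\le1/10$, and the following conditions hold.

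- **(C1)** Under some completion, no front node sends an active key in the first $\tau$ blocks.
- **(C2)** The low keys and the active keys with coordinate at most $0$ number exactly $D$.
- **(C3)** At most $\gamma P$ leaves are not intact.

By (C1), no active key has left the subtree of its front node. By (F3), all completions therefore give the same execution for $\tau$ blocks. By (F2), the leaves also behave identically in block $\tau+1$ under all completions, and they receive no active key in that block.

Let $R$ be the number of active keys with coordinate at most $0$. By (C3),
$$0.9wP\le R\le wP.\tag{7}$$

**Lemma 4.** *If a $(\tau,f,w,\gamma)$-configuration exists, the algorithm takes more than $(\tau+1)\Delta$ rounds on some input.*

The adversary has two moves. The first raises the front and keeps a large share of the active keys. It rests on the following fact: a random walk that is repeatedly rounded down to small sets must lose ground, wherever those sets are placed.

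**Lemma 5.** *Let $X_1,\dots,X_m\subset\mathbb R$ be fixed sets of size at most $K$, where $m\le K$. Let $V_1,\dots,V_m$ be independent $\mathcal N(0,\sigma^2)$ variables, let $y_0\in\mathbb R$, and put $y_i=\operatorname{pr}_{X_i}(y_{i-1}+V_i)$. With probability at least $1/2$,*
$$y_m\le y_0+\sum_{i=1}^mV_i-\frac{\sigma m^{3/2}}{16K}.$$

**Lemma 6** (Advance). *In Case 2, put $\rho_1=m/(160bK)$. Suppose a $(\tau,f,w,\gamma)$-configuration satisfies $f+bm<H$, $\rho_1w\ge20$ and $\gamma+\eta\le1/10$. Then there is a $(\tau+1,f+bm,\lfloor\rho_1w\rfloor,\gamma+\eta)$-configuration. It has the same execution in the first $\tau$ blocks, and its active keys are among the old ones.*

The second move brings the front back to the leaves, at a higher price.

**Lemma 7** (Reset). *Put $\rho_2=\eta/(16(r+1)K)$. Suppose a $(\tau,f,w,\gamma)$-configuration satisfies $\rho_2w\ge20$ and $\gamma+\eta\le1/10$, and each leaf has sent at most $rK$ active keys in the first $\tau$ blocks. Then there is a $(\tau+1,0,\lfloor\rho_2w\rfloor,\gamma+\eta)$-configuration.*

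**Proof of Theorem 3.** Make all keys active, with a different fractional offset for the coordinates of each leaf. This is a $(0,0,w_0,0)$-configuration.

Perform cycles, each consisting of $r$ advances and one reset. At the start of a cycle no leaf has sent an active key, so (F1) gives the last hypothesis of Lemma 7. A cycle decreases $\log w$ by at most
$$\Gamma=r\log(2/\rho_1)+\log(2/\rho_2),$$
where the first term is absent in Case 1. Thus $w\ge20$ throughout $q=\lfloor\log(w_0/20)/\Gamma\rfloor$ cycles. Every move at least halves $w$, so there are at most $\log N\le\delta^a$ moves, and $\gamma$ stays at most $1/10$.

By Lemma 4, the algorithm needs more than $(q(r+1)+1)\Delta$ rounds. Also, $\log(w_0/20)=\Omega(\log N)$ because $P\le\sqrt N$.

In Case 1, $\Gamma=O(\log\delta)=O(\log(\delta/\log n))$ and $q+1\ge\log(w_0/20)/\Gamma$. The bound follows.

In Case 2, $1/\rho_1=O((1+\delta/\log n)\log^4\delta)$ and $\log(2/\rho_2)=O(r)$. Therefore
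$$\Gamma/r=O\big(\log(2+\delta/\log n)+\log\log\delta\big).$$
Moreover, $\Gamma=O((\log\log n)^2)$, so $q\ge1$ and $q=\Omega(\log N/\Gamma)$. The bound follows again. □

**Remark 3.** For $N=n$, the theorem also holds with capacities at most one. Use at most $n/2$ keys, and give each key its own agent on a two-edge path from the end of the return path to its leaf. The proof limits bandwidth only on tree edges, so a leaf and these agents can be treated as a single agent.

**Remark 4.** The theorem also holds if agents may compute arbitrarily with the values they hold, provided messages obey Assumption 1. This follows from the Ramsey argument of [15]. Within a bounded number of rounds, an agent has finitely many possible actions and finitely many discrete histories, where a history records labels, bits and the order of its keys. For each history, color the sets of integer key values by the resulting action. Ramsey's theorem gives an infinite set of integers on which all these colorings are constant. On inputs with distinct marginal costs from that set, the algorithm is comparison-based. In particular, the lower bound applies in the setting of Theorem 2.

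### 4.3. The threshold

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and $\log N\le\delta^a$ for a constant $a$.*

*(i) If $\delta\ge\log n\,(\log\log n)^4$, then $T(n,\delta,N)=\Theta\big(\delta\log N/\log(\delta/\log n)\big)$.*

*(ii) Let $N\le n^a$. The ratio $T/T_{\rm ran}$ is bounded if $\delta\ge\log^{1+\zeta}n$ for a constant $\zeta>0$. It tends to infinity if $\delta\le\log^{1+o(1)}n$.*

**Proof.** Part (i) follows from Theorems 1 and 3 together with (5).

For (ii), we first adapt the sampling idea of [5] to one-way links. Run Algorithm 1 on the in-tree with $L=2\delta$, but draw $y_{v,t}$ uniformly from $C_v$ and draw $z_{v,t}$ from $\mu_{v,t}$. The pivots are then independent and uniform among the $W$ candidates.

A candidate survives an iteration only if no pivot lies between it and the target key, both included. So the expected number of survivors is at most
$$2\sum_{j=1}^W(1-j/W)^L\le\frac{2W}{L+1}\le\frac W\delta.$$
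The algorithm is unfinished after $t$ iterations with probability at most $N\delta^{-t}$. Hence $T_{\rm ran}=O(\delta\log N/\log\delta)$.

Conversely, [5] gives undirected networks with $n$ nodes, diameter $\delta$ and one value per node on which every randomized comparison-based algorithm needs $\Omega(\delta\log n/\log\delta)$ expected rounds to find the median. An optimal allocation with unit capacities and $D=\lceil n/2\rceil$ yields the median in $O(\delta)$ more rounds, and allocation itself needs $\Omega(\delta)$ rounds on a path. Thus $T_{\rm ran}=\Theta(\delta\log n/\log\delta)$ for $N\le n^a$.

If $\delta\ge\log^{1+\zeta}n$, then $\log(\delta/\log n)=\Theta(\log\delta)$, and (i) shows that the ratio is bounded. If $\log^{1/a}n\le\delta\le\log^{1+o(1)}n$, the denominator in Theorem 3 is $o(\log\delta)$, so the ratio tends to infinity. □

## 5. Conclusions

For comparison-based integer resource allocation over known digraphs, we have determined the worst-case deterministic round complexity when $\delta\ge\log n\,(\log\log n)^4$ and $\log N\le\delta^{O(1)}$. For polynomial capacities and $\delta\ge\log^{\Omega(1)}n$, the benefit of randomization changes from unbounded to constant at diameter $\log^{1+o(1)}n$.

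Three questions are not settled here. For smaller diameters, our upper and lower bounds do not match. The separation uses one-way links, so it does not decide whether randomization helps on undirected networks below the threshold. Finally, the cost of constructing the routing trees in an unknown digraph is not included in our bounds.

## Appendix

**Proof of Lemma 1.** Let $X$ be the support of $M_t$. It suffices to consider intervals of $X$. Put $k(I)=Z_{t-1}(I)$ and $s(I)=k(I)-M_t(I)$. Then $s(X)=-1$, and by hypothesis $s(I)\le\log(k(I)+1)$ for every interval $I$.

Suppose no choice of $z_t$ works. Then every point of $X$ lies in an interval $I$ with
$$s(I)>\log(k(I)+2)-1.$$
Take a minimal cover $I_1,\dots,I_p$ of $X$ by such intervals, listed from left to right. By minimality, only consecutive intervals can meet. Let $J_i=I_i\cap I_{i+1}$, with $J_0=J_p=\emptyset$.

The sets $J_{i-1}$ and $J_i$ are disjoint subsets of $I_i$. By concavity of the logarithm,
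$$\frac{s(J_{i-1})+s(J_i)}2\le\log\frac{k(J_{i-1})+k(J_i)+2}{2}\le\log(k(I_i)+2)-1<s(I_i).$$
Summing over $i$ gives $s(X)=\sum_is(I_i)-\sum_is(J_i)>0$, a contradiction. □

**Proof of Lemma 2.** Fix an initial segment $I$. The number of indices $t$ with $y_{v,t}\in I$ is $\lfloor L|C_v\cap I|/|C_v|\rfloor$.

Let $E_v$ be the absolute difference between the number of indices with $z_{v,t}\in I$ and $L$ times the fraction of the candidates in the subtree of $v$ that lie in $I$. The weights in $\mu_{v,t}$ sum to 1, so (3) gives
$$E_v\le\log(L+1)+\max\{1,\ \max_uE_u\},$$
where $u$ ranges over the children with $W_u>0$. Hence $E_o\le(h+2)\log(L+1)$.

An interval without pivots is the difference of two initial segments containing equally many pivots. This gives (4). □

**Proof of Lemma 3.** Let $q(v)$ be the depth of $v$ in the in-tree. Treat the transmission of $W_v$ as step $t=0$. For (i), use the in-tree itself, and let $v$ send item $t$ in round $1+\delta-q(v)+t$.

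For (ii), decompose the in-tree into heavy paths [16], by joining each internal node to a child with a largest subtree. A path to the root meets at most $\log n+1$ heavy paths.

Number each heavy path $0,1,2,\dots$ from its top. If $i$ is an odd multiple of $2^\chi$, make node $i-2^\chi$ the aggregation parent of node $i$, and give this link the color $\chi\in\{0,\dots,c-1\}$. The top of each path keeps its in-tree parent, with color $0$. Links of one color use disjoint edges. Each link within a path clears one binary digit of $i$, so $h\le(c+1)(\log n+1)$.

Let $p(v)$ be the depth of $v$ in the aggregation tree, and $\chi(v)$ the color of its link. Agent $v$ sends item $t$ in round
$$1+\delta-q(v)+c\,(t+h-p(v))+\chi(v),$$
and the item is relayed without delay. It crosses the edge leaving a node $u$ in the round given by the same formula with $q(u)$ in place of $q(v)$.

On any edge, different colors use different residues modulo $c$, and the items of one link use different rounds. So there are no collisions. Since $\chi(v)<c$ and the aggregation parent has depth $p(v)-1$, item $t$ arrives before the parent must send its own item $t$. The schedule takes $O(\delta+c(h+L))$ rounds. □

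**Proof of Lemma 4.** Consider two completions. In one, all active keys of the first half precede those of the second half. In the other, the halves are reversed. Both halves have active keys, and by (7) and (C3), $R$ is positive and smaller than the number of active keys. So the two optimal allocations give different totals to the first half. The leaves behave identically under both completions through block $\tau+1$, so they cannot all have produced their outputs. □

**Proof of Lemma 5.** Put $\kappa=\sigma\sqrt m/(8K)$ and $Q_i=X_i+[0,\kappa)$. The set $Q_i$ has measure at most $K\kappa$, and $\operatorname{pr}_{X_i}(y)\le y-\kappa$ for $y\notin Q_i$. Define
$$Y_1=y_0+V_1,\qquad Y_{i+1}=Y_i-\kappa\,\mathbf 1[Y_i\notin Q_i]+V_{i+1}.$$
Since $\operatorname{pr}_{X_i}$ is nondecreasing, induction gives $y_i\le Y_i-\kappa\,\mathbf 1[Y_i\notin Q_i]$. As $\kappa m/2=\sigma m^{3/2}/(16K)$, it suffices to show that, with probability at least $1/2$, fewer than $m/2$ indices satisfy $Y_i\in Q_i$.

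First consider the walk $Y_i^0=y_0+V_1+\dots+V_i$. The expected number of indices with $Y_i^0\in Q_i$ is at most
$$\sum_{i=1}^m\frac{K\kappa}{\sigma\sqrt{2\pi i}}\le\frac m8.$$
So this number reaches $m/2$ with probability at most $1/4$.

Given the same past, the next steps of $Y$ and $Y^0$ are Gaussian with variance $\sigma^2$ and means differing by at most $\kappa$. By the chain rule, the relative entropy of the law of $Y$ with respect to that of $Y^0$ is at most
$$\frac{m\kappa^2}{2\sigma^2}=\frac{m^2}{128K^2}\le\frac1{128}$$
in natural units. Pinsker's inequality bounds the total variation distance by the square root of half the relative entropy, hence by $1/16$. The failure probability for $Y$ is thus at most $1/4+1/16<1/2$. □

**Proof of Lemma 6.** Put
$$f'=f+bm,\qquad\sigma=\frac{w}{10b\sqrt m},\qquad\ell=\frac{\sigma m^{3/2}}{16K}=\rho_1w,\qquad w'=\lfloor\ell\rfloor.$$
In this proof, "front" refers to height $f$.

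*Step 1: a random completion.* Give every node $u$ with height in $[f,f')$ an independent shift $\omega_u\sim\mathcal N(0,\sigma^2)$.

Let $z$ be an active key, and let $v$ be an ancestor of its leaf with height in $[f,f']$. Define $\xi_v(z)$ as $\xi(z)$ plus the shifts on the path from the front node of $z$ up to, but excluding, $v$. Write $\xi^*(z)$ for this value at height $f'$. Almost surely these values are distinct, and sorting by $\xi^*$ gives a completion $\pi$. Run the algorithm under $\pi$ through block $\tau+1$.

For $v$ with height in $[f,f']$, let $S_v$ be the set of active keys that $v$ sends, and put $X_v=\xi_v(S_v)$. By (C1) and (F1), $|X_v|\le K$. The messages received by the leaves do not depend on the shifts and contain no active key. Hence $X_v$ depends only on the shifts strictly below $v$.

Choose $\theta$, different from all values of $\xi^*$, so that exactly $R$ active keys have $\xi^*<\theta$. For $v$ of height $f'$, put $\alpha_v=\operatorname{pr}_{\xi^*(S_v)}(\theta)$. Going down to the front, put
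$$\alpha_u=\operatorname{pr}_{\xi^*(S_u)}(\alpha_v)\qquad\text{for each child }u\text{ of }v.$$
Define $\beta_v>\theta$ symmetrically, by rounding up.

*Step 2: at most front nodes, $\alpha$ and $\beta$ are far from $\theta$.* We define functions $\Phi_v$ and $\tilde\Phi_v$ from $\mathbb R$ to $[0,1]$. Write $s=\operatorname{pr}_{X_v}(y)$. If $s=-\infty$, both are zero at $y$. At a front node, both equal $e^{-(y-s)/\ell}$. Above the front,
$$\Phi_v(y)=e^{-(y-s)/\ell}\,\frac1d\sum_u\Phi_u(s-\omega_u),\qquad\tilde\Phi_v(y)=e^{-(y-s)/\ell}\,\frac1d\sum_u\mathbb E_V\tilde\Phi_u(s-V).$$
Here $u$ ranges over the children of $v$, and $V\sim\mathcal N(0,\sigma^2)$ is a fresh variable. For $v$ of height $f'$, the exponents telescope, so $\Phi_v(\theta)$ is the average of $e^{-(\theta-\alpha_u)/\ell}$ over the front nodes $u$ below $v$.

For such a node $v$, $\tilde\Phi_v(y)$ is an average over the paths from $v$ to the front. Each path contributes the expectation of $e^{-\Lambda/\ell}$, where $\Lambda$ is the total rounding loss of a walk with fresh Gaussian steps and fixed sets. Split its $bm$ steps into $b$ groups of $m$. By Lemma 5, given the earlier groups, each group loses at least $\ell$ with probability at least $1/2$. Therefore
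$$\sup_y\tilde\Phi_v(y)\le\Big(\frac12+\frac1{2e}\Big)^b\le0.7^b.\tag{8}$$

To compare $\Phi$ with $\tilde\Phi$, define for each $v$ above the front
$$\operatorname{err}_v=\max_{s\in X_v}\Big[\frac1d\sum_u\big(\Phi_u(s-\omega_u)-\mathbb E_V\Phi_u(s-V)\big)\Big]_+,$$
with value $0$ if $X_v$ is empty.

Condition on the shifts strictly below the children of $v$. This fixes their functions $\Phi_u$ and sets $X_u$. Each point of $X_v$ is then one of at most $dK$ points $s'+\omega_{u'}$, where $u'$ is a child and $s'\in X_{u'}$.

For one such point, condition also on $\omega_{u'}$. The other $d-1$ terms $\Phi_u(s-\omega_u)$ are independent and lie in $[0,1]$. By Hoeffding's inequality, the expression in brackets exceeds $1/d+d^{-1/4}$ with probability at most $e^{-2\sqrt d}$. A union bound and $K\le d$ give
$$\mathbb E\operatorname{err}_v\le1/d+d^{-1/4}+d^2e^{-2\sqrt d}\le3d^{-1/4}.$$

The definitions imply
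$$\sup_y[\Phi_v-\tilde\Phi_v]_+\le\operatorname{err}_v+\frac1d\sum_u\sup_y[\Phi_u-\tilde\Phi_u]_+.$$
Iterating over the $bm\le\delta$ levels and using (8), we obtain, for $v$ of height $f'$,
$$\mathbb E\sup_y\Phi_v(y)\le0.7^b+3\delta d^{-1/4}.\tag{9}$$
This bound is uniform in $y$, so it applies to the random point $\theta$. The same argument applies to $\beta$ by reflection.

Call a leaf with front node $u$ *bad* if $\theta-\alpha_u\le\ell$, or $\beta_u-\theta\le\ell$, or its total shift exceeds $w/10$ in absolute value. The total shift has variance $w^2/(100b)$, so the last event has probability at most $2e^{-b/2}\le2\cdot0.7^b$. By (9), the expected fraction of bad leaves is at most
$$2\cdot0.7^b+2e\big(0.7^b+3\delta d^{-1/4}\big)\le8\cdot0.7^b+17\delta d^{-1/4}\le\eta.$$
Fix shifts for which this fraction is at most $\eta$.

*Step 3: the new configuration.* Consider an active key $z$ with front node $u$.

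- It becomes low if $\xi^*(z)\le\alpha_u$ or $\xi^*(z)\le\theta-w'$.
- It becomes high if $\xi^*(z)\ge\beta_u$ or $\xi^*(z)>\theta+w'$.
- Otherwise it stays active, with coordinate $\xi^*(z)-\theta$.

Order the low keys and the high keys as in $\pi$. Every new low key lies below $\theta$ and every new high key lies above it, so (C2) holds.

At least $0.9P$ leaves were intact and are not bad. Hence the number of formerly active keys with $\xi^*\le-w/2$ is at most
$$(0.6w+1)P+0.2wP<0.9wP,$$
and the number with $\xi^*\le w/2$ is at least $0.9P(1.4w-1)>wP$. By (7), $|\theta|<w/2$. Since $w'\le w/160$, every intact leaf that is not bad keeps $2w'$ active keys. This proves (C3).

*Step 4: the execution is unchanged.* Let $\pi'$ be the new completion that sorts the active keys by coordinate. Let $v$ have height in $[f,f']$, and suppose it holds a formerly active key $z$ with front node $u$. We claim that
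$$\xi^*(z)\le\alpha_u\iff\xi^*(z)\le\alpha_v.\tag{10}$$
One direction follows from $\alpha_u\le\alpha_v$. For the other, $z$ reached $v$ along the tree, so it belongs to $S_{v'}$ for every node $v'\ne v$ on the path from $u$ to $v$. Going down this path, the inequality $\xi^*(z)\le\alpha_{v'}$ is therefore preserved. The symmetric statement holds for $\beta$.

By (10), among the formerly active keys held by $v$, the new low keys form an initial segment under $\pi$ and the new high keys form a final segment. The same is immediate for agents below the front.

For $v$ of height $f'$, (10) shows that a key of $S_v$ becomes low if it lies below $\theta$, and high otherwise. These are the only formerly active keys held by agents above height $f'$ or on the return path.

Thus $\pi$ and $\pi'$ agree on the keys held by every agent, and in particular on the list of every leaf. By (F3), they give the same execution through block $\tau+1$. No key sent by a node of height $f'$ is still active, so (C1) holds. □

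**Proof of Lemma 7.** Put $w'=\lfloor\rho_2w\rfloor$. The behavior of the leaves through block $\tau+1$ does not depend on the completion. *Mark* every active key that its leaf sends by then. Each leaf has at most $(r+1)K$ marked keys.

For $j=1,2$, sort the active keys of half $j$ by coordinate, and let $R_j$ be the number with coordinate at most $0$. Each half has at least $0.4P$ intact leaves. So it has at least $0.4P(w/2-1)\ge wP/8+1$ keys in each of $(-w/2,0]$ and $(0,w/2]$.

Choose $J$ uniformly from $\{1,\dots,\lfloor wP/8\rfloor\}$. Let $\theta_1$ be the coordinate of key number $R_1+J$ of the first half, and $\theta_2$ that of key number $R_2-J$ of the second half. Increase $\theta_2$ by a small generic amount, independent of $J$, so that the values $\xi(z)-\theta_j$ are distinct across the halves. Then $|\theta_j|\le0.6w$.

A leaf of half $j$ *survives* if it is intact and has no marked key in $(\theta_j-w',\theta_j+w']$. A half has at most $w'P$ keys in any half-open interval of length $2w'$, so one marked key lies in this window for at most $w'P$ values of $J$. An intact leaf therefore fails to survive with probability at most
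$$\frac{(r+1)Kw'P}{\lfloor wP/8\rfloor}\le16(r+1)K\rho_2=\eta.$$
Fix $J$ for which at most $\eta P$ intact leaves fail.

Let $\pi$ be the old completion that sorts the active keys by $\xi(z)-\theta_j$. Keep active the $2w'$ keys of each surviving leaf that lie in its window, with coordinates $\xi(z)-\theta_j$. Every other active key becomes low if $\xi(z)\le\theta_j$, and high otherwise. Order the low keys and the high keys as in $\pi$. Condition (C3) holds with $\gamma+\eta$. Condition (C2) holds because $(R_1+J)+(R_2-J)=R$.

The new active keys are unmarked, so under $\pi$ only their own leaves hold them through block $\tau+1$. A leaf holds no formerly active key of another leaf. Hence every new completion agrees with $\pi$ on the keys held by each agent. By (F3), condition (C1) holds with the leaves as the front. □
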